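# HOW SMALL CAN A COVER TREE BE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A cover tree on $n$ points occupies $O(n)$ words, whatever the metric. We ask how much of this space is needed for exact nearest neighbor search when the points sit in a read-only array and are seen only through their distances. For constant expansion and $\log\log n\le b\le\log n$, the optimal query cost with an index of $O(b)$ bits per point is $\Theta(\log^2 n/b)$ distance evaluations. Thus the cover tree has optimal size for its query time. However, slower queries allow far less than one bit per point: $n^{1-\delta}$ bits suffice for $\tilde O(n^{3\delta})$ evaluations. In this range the product law fails. We prove that $n^{2\delta-o(1)}$ evaluations are necessary for every $\delta\le1/3$, even with expansion constant 2. Any larger exponent would improve Yao's lower bound for function inversion. If the array may be reordered, a single stored integer suffices for logarithmic query time. All our space bounds hold in every metric.

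## 1. INTRODUCTION

In nearest neighbor search we preprocess a set $S$ of $n$ points in a metric space $(X,d)$, so that the point of $S$ closest to a query $q$ can be found quickly. Karger and Ruhl [KR02] showed that logarithmic query time is possible when balls grow at a bounded rate, and Hildrum, Kubiatowicz and Rao [HKR03] reduced the space to linear for such metrics. The cover tree of Beygelzimer, Kakade and Langford [BKL06] takes linear space with no assumption on the metric. (Elkin and Kurlin [EK23] repaired gaps in its time analysis.) Linear space is also known for approximate search in doubling metrics [HM06, CG06].

Linear space looks like the natural limit, since the points must be stored. But the cover tree does not store the points. It stores their addresses, at $\Theta(\log n)$ bits each, on top of an array that already exists. When the points are short, or are the windows of one long signal, the addresses can outweigh the data. It is therefore natural to ask whether the tree can forget most of its points and still find each of them. To our knowledge this has not been studied for black-box metrics, and all earlier structures with such query guarantees keep at least one word per point.

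The closest work concerns *function inversion*, in which a preimage under $f:[n]\to[n]$ must be found with the help of a short advice string. With $\tilde O(n/K)$ bits, about $K$ evaluations suffice for a permutation, $K^2$ for a random function, and $K^3$ for any function [Hel80, FN99]. Kuszmaul and Kuszmaul [KK26] obtain optimal inversion for small query times. Aronov et al. [ACDI24] use inversion to search implicit sets of points with readable coordinates. McCauley [McC24] uses it to shrink the tables of locality-sensitive hashing, and Dinur et al. [DGYZ26] improve his bounds. These last two applications concern approximate neighbors and use at least linear space.

The best general lower bound for inversion is still Yao's [Yao90], which says that $s$ bits and $T$ evaluations must satisfy $sT=\tilde\Omega(n)$. A large enough improvement would give new circuit lower bounds [CK19]; see [NS26] for the present status. We show that metric search obeys the stronger bound $s^2T\ge n^{2-o(1)}$ for $n^{2/3}\le s\le n$.

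**1.1. The Model.** The distinct points $x_1,\dots,x_n$ of $S$ are given in a fixed order, and $i$ is the *address* of $x_i$. Preprocessing produces a bit string called the *index*. The query algorithm reads the index, evaluates distances of the form $d(q,x_i)$ or $d(x_i,x_j)$, and returns the address of a nearest neighbor. Its *cost* is the number of evaluations, as in the black-box model of [KL05]. We do not charge for preprocessing or for other computation.

Let $B(p,r)=\{x\in S:d(p,x)\le r\}$. The expansion constant $c_0$ of $S$ is the least $c_0\ge2$ with $|B(p,2r)|\le c_0|B(p,r)|$ for all $p\in S$ and $r>0$. For a query $q$, let $c$ be the larger of the expansion constants of $S$ and $S\cup\{q\}$. It is at most twice the latter, and
$$1+|B(q,2r)|\le c\,(1+|B(q,r)|).\tag{1}$$
Logarithms are base 2.

**1.2. New Algorithmic Results.** Our algorithms are deterministic. They are exact and meet their space bounds in every metric; only the cost depends on $c$. We have not optimized the powers of $c$.

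| Array order | Index size | Query cost | Lower bound ($c=2$) |
|---|---|---|---|
| Fixed [BKL06, EK23] | $O(n)$ words | $c^{O(1)}\log n$ | |
| Fixed | $O(bn)$ bits, $\log\log n\le b\le\log n$ | $c^{O(1)}\log^2n/b$ | $\Omega(\log^2n/b)$ |
| Fixed | $O(bn)$ bits, $n^{-1/3}\le b\le1$ | $c^{O(1)}b^{-3}\log^7n$ | $b^{-2}\,2^{-O(\sqrt{\log(2/b)})}$ |
| Chosen by us | $O(\log\log n)$ bits | $O(c^{22}\log n)$ | $\Omega(\log n)$ |

We begin with the last row. Once the points are listed in the leaf order of a suitable cover tree, a form of binary search works without the tree. The other two algorithms simulate this search on an unsorted array, recovering addresses by function inversion. The function they invert is computed by the search itself.

**1.3. Lower Bounds.** The lower bounds hold for all adaptive randomized algorithms. The first shows that cost $O(\log n)$ requires $\Omega(n\log n)$ bits. The second, quadratic in $1/b$, is our main technical result.

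Informally, it comes from paying Yao's price twice. To extract one useful fact about the inside of a cluster from the index, an algorithm must observe about $1/b$ similar facts elsewhere. But a distance says nothing about the inside of a cluster unless both of its endpoints lie there, and finding each such pair itself costs about $1/b$. This effect is due to distance-only access. If coordinates could be read, our hard instances would be permutation inversion, solvable with $\tilde O(1/b)$ probes.

## 2. CONSTRUCTING AND USING A SMALL COVER TREE

**2.1. The Cover Order.** We use a cover tree of base 4 with nearest parents. Let $C_i=S$ whenever $4^i$ is below the smallest interpoint distance. For larger $i$, let $C_i$ be a maximal subset of $C_{i-1}$ whose pairwise distances exceed $4^i$. The parent of a point of $C_{i-1}$ is a nearest point of $C_i$, which is within distance $4^i$.

The level-$i$ *cell* of $p\in C_i$ is the set of points of $S$ descending from it. The cells of each level partition $S$. Like the dyadic cubes of Christ [Chr90] and the subtrees of a net-tree [HM06], they contain balls.

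**Lemma 2.1.** *(Cell bound) The level-$i$ cell $V$ of $p$ satisfies $B(p,4^i/6)\subset V\subset B(p,\frac43 4^i)$. Hence, for $x\in V$ and $R>0$,*
$$|B(x,R4^i)|\le c_0^{\lceil\log(6R+8)\rceil}|V|.$$

*Proof.* The outer inclusion follows from $\sum_{j\le i}4^j=\frac43 4^i$. If $d(x,p)\le4^i/6$, the level-$(i-1)$ ancestor of $x$ is within $4^i/6+4^i/3=4^i/2$ of $p$. By separation every other point of $C_i$ is farther from it, so its parent is $p$. For the last claim, use $B(x,R4^i)\subset B(p,(6R+8)4^i/6)$. □

List the points as $y_1,\dots,y_n$ in depth-first order, so that each cell is an interval. We call this the *cover order*, and call $a$ the *position* of $y_a$. The *$m$-samples* are the points whose positions are multiples of $m$. Let $\nu_m(p,r)$ be the number of $m$-samples in $B(p,r)$.

**Lemma 2.2.** *(Sampling bound) For $x\in S$ and $r>0$,*

(a) $|B(x,r)|\le c_0^7\,m\,(1+\nu_m(x,r))$,

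(b) $\nu_m(x,r)\le c_0^8+c_0|B(x,r)|/m$.

*Proof.* Choose $i$ with $\frac83 4^i\le r<\frac{32}3 4^i$. Level-$i$ cells have diameter at most $r$. Since a cell $V$ is an interval, its number of $m$-samples is within 1 of $|V|/m$.

The cell $V$ containing $x$ lies in $B(x,r)$, and Lemma 2.1 gives $|B(x,r)|\le c_0^7|V|$. This proves (a).

Every cell $V'$ containing a point $x'\in B(x,r)$ lies in $B(x,2r)$. Also $|B(x,2r)|\le|B(x',32\cdot4^i)|\le c_0^8|V'|$. So there are at most $c_0^8$ such cells, and their total size is at most $c_0|B(x,r)|$. This proves (b). □

**Lemma 2.3.** *(Representatives) For every position $a$ and every $m\le n$, there is a position $p$ divisible by $m$ with $|p-a|<m$ and $\nu_m(y_a,2d(y_a,y_p))<c_0^{10}$.*

*Proof.* For $m=1$ take $p=a$. Otherwise let $i$ be the lowest level at which the cell of $y_a$ has at least $m$ points. This cell contains $m$ consecutive positions including $a$, and we let $p$ be the multiple of $m$ among them. Then $2d(y_a,y_p)\le\frac{64}3 4^{i-1}$. Lemma 2.1, applied at level $i-1$, gives $|B(y_a,\frac{64}3 4^{i-1})|<c_0^8m$. By Lemma 2.2(b), this ball holds at most $c_0^8+c_0^9<c_0^{10}$ samples. □

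Fix such a $p$ and call it the *$m$-representative* of $a$. A multiple of $m$ is necessarily its own representative.

**2.2. Searching a Sorted Array.** Let $w_0$ be the least power of two with $w_0\ge c_0^{10}$. Its exponent takes $O(\log\log n)$ bits and is part of each of our indexes. Algorithm 1 halves the stride $m$ until it reaches a given power of two $K\le n$.

---
**Algorithm 1 Descend** (query $q$, width $w\ge w_0$, final stride $K$)

1. Let $m$ be the largest power of two with $m\le n$. Set $Q_m=\{m\}$ and $D_m=\infty$.
2. While $m>K$:
   - (a) Set $m=m/2$ and $Q=\{p+jm:p\in Q_{2m},\ j=-2,\dots,2\}\cap[n]$.
   - (b) Let $D_m$ be the $w$-th smallest of the distances $d(q,y_p)$, $p\in Q$, or $\infty$ if $|Q|<w$.
   - (c) Set $Q_m=\{p\in Q:d(q,y_p)\le2D_m\}$.
3. Return $Q_K$ and $D_K$.
---

**Theorem 2.4.** *(Correctness) At every stride $m$, the value $D_m$ is the $w$-th smallest distance from $q$ to all the $m$-samples ($\infty$ if there are fewer than $w$). If $d(q,y_a)\le D_m$, then the $m$-representative $p$ of $a$ lies in $Q_m$ and satisfies $d(y_a,y_p)<D_m$.*

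*Proof.* At the first stride there is only one sample, and the claim holds. Assume it for $2m$. Let $D$ be the true $w$-th smallest distance to the $m$-samples, so that $D\le D_{2m}$.

Suppose $d(q,y_a)\le D$. The $2m$-representative of $a$ lies in $Q_{2m}$ and differs from $p$ by less than $3m$. Hence $p\in Q$. In particular $Q$ contains every $m$-sample within distance $D$ of $q$, and so $D_m=D$.

If $D=\infty$ we are done. Otherwise $B(y_a,2D)\supset B(q,D)$ holds at least $w\ge c_0^{10}$ samples. Lemma 2.3 then forces $d(y_a,y_p)<D$, and $p$ survives Step 2(c). □

It follows that $Q_K$ contains all the $K$-samples within distance $D_K$ of $q$, including the nearest ones. If the array is in cover order, taking $K=1$ solves the problem.

**2.3. The Sublinear Index.** Now let the array order be fixed, and let $2\le K\le n$ be a power of two. We store the addresses of the $K$-samples in order of position. This takes $O((n/K)\log n)$ bits and lets us run Descend down to stride $K$.

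Let $f(i)$ be the position of the $K$-sample nearest to $x_i$, with ties going to the smaller position. One call to Descend$(x_i,w_0,K)$ computes $f(i)$. To reach the unstored points, we list fibers of $f$. The next lemma is Hellman's method [Hel80], in a form that avoids extra factors of $\log n$. For versions that also control computation time, see [FN99, DGYZ26].

**Lemma 2.5.** *(Listing) Suppose all fibers of $f:[n]\to[n]$ have size at most $W$, and let $t\ge2$ be an integer. There is a string of $O((1+\frac nt\log t)\log n)$ bits with which any fiber can be listed using $O(Wt^2\log t)$ evaluations of $f$.*

*Proof.* If $n<8Wt^2$, evaluate $f$ everywhere. Otherwise let $\mu=\lfloor n/(8Wt^2)\rfloor$. A *table* consists of a random function $\psi:[n]\to[n]$ and $\mu$ independent random starting addresses. Each start generates a chain $z_1,\dots,z_t$ by $z_{j+1}=\psi(f(z_j))$. A chain is *clean* if its $t$ values under $f$ are distinct and occur in no other chain of the table.

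Fix an address $z$, a chain, and a place $j$ in it. At least $(n-tW)^{t-1}\ge\frac78n^{t-1}$ sequences have $z_j=z$ and distinct values, and the chain equals each with probability $n^{-t}$. Condition on one of them, and let $Z$ be the union of its fibers, so $|Z|\le tW$. Until another given chain enters $Z$, each of its addresses is either uniform or a repeat of one of its earlier addresses. Hence some other chain enters $Z$ with probability at most $\mu t^2W/n\le1/8$.

So the fixed chain is clean and has $z_j=z$ with probability at least $1/(2n)$. These $\mu t$ events are disjoint. Therefore $z$ lies on a clean chain with probability at least $\mu t/(2n)\ge1/(32Wt)$.

Draw $\lceil32Wt\ln(2t)\rceil$ independent tables. By Markov's inequality, with probability at least $1/2$ at most $n/t$ addresses lie on no clean chain. Call such a draw good. We store these exceptional addresses with their values, and the pair $(z_1,f(z_t))$ for each clean chain. This is $O(\frac nt\log t)$ pairs.

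To list $f^{-1}(p)$, do the following in each table. Starting from $p$, apply $f\circ\psi$ at most $t-1$ times, stopping at the first stored final value. If one is found, replay its chain and report any address with value $p$. When $p$ occurs on a clean chain, this replays that very chain. Finally, check the exceptional addresses. Each table costs at most $2t$ evaluations.

It remains to specify the draw, which we do by Newman's argument [New91]. There are $n^n$ functions $f$, and $n^n2^{-n^2}<1$. So some list of $n^2$ draws, depending only on $n,W,t$, contains a good draw for every admissible $f$. The algorithm uses the first such list. We store $W$, $t$ and the number of a good draw. □

The *sublinear index* consists of the addresses of the $K$-samples and this string, with $t=K\log K$ and $W$ the largest fiber size.

---
**Algorithm 2 Find-Unstored** (query $q$)

1. Run Descend$(q,w_0,K)$ and set $D=D_K$.
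2. If $D<\infty$, rerun Descend with $w=2w_0,4w_0,\dots$ until $D_K>2D$.
3. Set $P=\{p\in Q_K:d(q,y_p)\le2D\}$.
4. List $f^{-1}(p)$ for each $p\in P$, and return the listed address whose point is nearest to $q$.
---

**Theorem 2.6.** *(Space bound and correctness) In every metric, the sublinear index has $O((n/K)\log n)$ bits and Algorithm 2 returns a nearest neighbor.*

*Proof.* The size follows from $(\log t)/t\le2/K$. By Theorem 2.4, $P$ consists of all the $K$-samples within distance $2D$ of $q$. A nearest neighbor $x_i$ is within $D$ of $q$, and by the same theorem some $K$-sample is within $D$ of $x_i$. Hence $f(i)\in P$. □

**2.4. The Tagged Index.** With a few more bits per point we can replace $f$ by permutations, which are easier to invert.

Suppose $c_0<K$. If $x_i=y_a$, then the set returned by Descend$(x_i,w_0,K)$ contains the $K$-representative $p$ of $a$. The *tag* of $i$ records the rank of $p$ in that set and the offset $a-p$. The set has size $c_0^{O(1)}$ by Lemma 3.1 below, so a tag has $O(\log K)$ bits. With the tags, one call to Descend converts an address into a position.

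For the reverse conversion, say that a position has *class* $j$ if it is an odd multiple of $2^j$, where $2^j<K$. The tag determines $a\bmod K$. So the set $A_j$ of addresses whose positions have class $j$ can be read from the index, and $|A_j|\le n/2^j$. Identify the $r$-th smallest position of class $j$ with the $r$-th smallest element of $A_j$. The map from addresses to positions then becomes a permutation $\varphi_j$ of $A_j$.

We invert $\varphi_j$ with the usual cycle shortcuts [Hel80, MRRR12]. Put $t_j=\lceil K2^{-j/2}\rceil$. On each cycle of length $\ell>t_j$, mark $\lceil\ell/t_j\rceil$ elements at gaps of at most $t_j$, and store each mark together with the preceding mark. To find $\varphi_j^{-1}(z)$, walk forward from $z$. At the first mark, if there is one, jump to the preceding mark. Stop on returning to $z$. This uses $O(t_j)$ evaluations of $\varphi_j$.

The *tagged index* consists of the addresses of the $K$-samples, the tags and the marks. The number of marks is at most $\sum_j2|A_j|/t_j=O(n/K)$. We have proved the following.

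**Theorem 2.7.** *(Address recovery) If $c_0<K$, the tagged index has $O((n/K)\log n+n\log K)$ bits. It recovers the address of any position of class $j$ with $O(t_j)$ calls to Descend$(\cdot,w_0,K)$ on points of $S$.*

A query runs Descend$(q,w_0,1)$, recovering addresses as it needs them.

## 3. THE QUERY ANALYSIS

We need two structural bounds.

**Lemma 3.1.** *(Width bound) In Descend$(q,w,K)$, we have $|Q_m|\le\nu_m(q,2D_m)\le3c^{12}w$ at every stride.*

*Proof.* Write $D=D_m$. If $D=\infty$, there are fewer than $w$ samples in all. Otherwise $D>0$. Let $x$ be a nearest neighbor of $q$, so $d(q,x)\le D$.

If $B(q,D/4)$ is nonempty, then it contains $x$, and
$$B(q,D/4)\subset B(x,D/2)\subset B(q,3D/4).$$
The last ball has fewer than $w$ samples. So Lemma 2.2(a) gives $|B(q,D/4)|\le c^7mw$, which also holds if this ball is empty. By (1),
$$|B(x,3D)|\le|B(q,4D)|\le2c^{11}mw.$$
Now Lemma 2.2(b) gives $\nu_m(q,2D)\le\nu_m(x,3D)\le c^8+2c^{12}w$. □

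**Lemma 3.2.** *(Fiber bound) Every fiber of $f$ has size at most $c_0^9K$.*

*Proof.* Let $x$ be the point of the fiber of $p$ that is farthest from $y_p$, at distance $r$. We may assume $r>0$. The ball $B(x,r/2)$ has no $K$-sample, so it has at most $c_0^7K$ points by Lemma 2.2(a). The whole fiber lies in $B(x,2r)$. □

**Theorem 3.3.** *(Query cost) Let $2\le K\le n$ be a power of two. Exact nearest neighbor queries can be answered:*

1. *in cover order, with $O(\log\log n)$ bits and cost $O(c^{22}\log n)$;*
2. *in any order, with $O((n/K)\log n)$ bits and cost $c^{O(1)}K^3\log^3K\log n$;*
3. *in any order, with $O((n/K)\log n+n\log K)$ bits and cost $c^{O(1)}K\log n$.*

*Proof.* Descend has at most $\log n$ rounds, each examining $O(c^{12}w)$ positions. Since $w_0<2c^{10}$, this proves (1).

For (2), Lemma 3.1 shows that $|P|\le3c^{12}w_0$ in Algorithm 2, and that Step 2 ends once $w>3c^{12}w_0$. By Lemmas 2.5 and 3.2, each fiber takes $c^{O(1)}K^3\log^3K$ evaluations of $f$. Each of these costs $c^{O(1)}\log n$.

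For (3), if $c_0\ge K$ we use (2), whose cost is then $c^{O(1)}\log n$. Otherwise we use the tagged index. Rounds with stride at least $K$ use stored addresses. The round with stride $2^j<K$ examines $c^{O(1)}$ positions, each either stored or of class at least $j$. By Theorem 2.7 it costs $c^{O(1)}t_j\log n$. Finally, $\sum_jt_j=O(K)$. □

Taking $K=\Theta(\log n/b)$ gives the upper bounds in the table.

## 4. LOWER BOUNDS

**4.1. The Hard Instances.** Let $n=2^h$ be large, and let $X=S=\{0,1\}^h$. Two distinct strings whose longest common prefix has length $j$ are at distance $2^{-j}$. This is an ultrametric with expansion constant 2. The array $x=(x_1,\dots,x_n)$ lists the strings in uniformly random order. The query is an independent uniform string, and the task is to find its address.

Consider an algorithm with an index of $s=bn$ bits that makes at most $T$ evaluations and succeeds with probability at least $1/2$. By fixing its random choices, we may assume it is deterministic. We cut it off after $T$ evaluations even when it is given the wrong index.

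A run *touches* $x_i$ if it evaluates a distance involving address $i$. We may assume that the output is touched, and that the first evaluation involving any $x_i$ in a run is its distance to the query. This replaces $T$ by at most $3T+1$, and we rename that number $T$. A run now touches at most $T$ points.

We analyze many independent queries with one index, as is common in proofs against advice (see, e.g., [CGLQ20]). The following standard moment argument accounts for the index.

For each string $\sigma\in\{0,1\}^s$, consider a finite process that gradually reveals a random object $\omega$. Some of its steps are *trials*, and each trial is or is not a *hit*. Before a trial we know a number $p$ bounding the conditional probability of a hit. Let $H_\sigma$ be the number of hits, and let $L_\sigma$ be the sum of $\log(1+p)$ over the trials. Note that $\log(1+p)\le2p$.

**Lemma 4.1.** *(Advice bound) For any function $\sigma(\omega)$ and any event $\mathcal E$ of positive probability,*
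$$\mathbb E\,[H_{\sigma(\omega)}-L_{\sigma(\omega)}\mid\mathcal E]\le s+\log(1/\Pr[\mathcal E]).$$

*Proof.* For fixed $\sigma$, induction over the steps gives $\mathbb E\,2^{H_\sigma-L_\sigma}\le1$. Summing over $\sigma$ gives $\mathbb E[2^{H_{\sigma(\omega)}-L_{\sigma(\omega)}}\mid\mathcal E]\le2^s/\Pr[\mathcal E]$. Now apply Jensen's inequality. □

In each use, trial probabilities are computed for a *fixed* $\sigma$, and the conclusion concerns the *true* index.

**4.2. More Than One Bit per Point.** The first bound is a metric counterpart of the bounds of Yao [Yao90] and of Demaine and López-Ortiz [DL03]. It uses the fact that a distance reveals only a constant number of bits on average.

**Theorem 4.2.** *(Product bound) $T=\Omega(\log n+\log^2n/(b+1))$.*

*Proof.* Evaluate each distance by comparing the two strings from left to right, revealing bits up to the first disagreement. For any fixed array, an evaluation reveals at most two new bits of the query in expectation. A successful run reveals all $h$ of them, so $T\ge h/4$. We may therefore assume that $b+2\le h/100$, and also that $T\le h^2$.

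Run $M=\lfloor hn/(100T)\rfloor$ independent queries in sequence. Regard the $x_i$ as independent uniform strings conditioned on the event $\mathcal E$ that they are distinct. We have $\Pr[\mathcal E]=n!/n^n\ge2^{-2n}$. All expectations below are conditioned on $\mathcal E$.

First take as trials the bit comparisons involving at least one unrevealed bit. A hit is an agreement, so $p=1/2$. If there are $\Phi$ trials, at least $\Phi-MT$ are hits. Lemma 4.1 gives
$$(1-\log\tfrac32)\,\mathbb E\,\Phi\le MT+s+2n\le hn/50,$$
so $\mathbb E\,\Phi\le hn/20$. Call $x_i$ *deep* once more than $h/2$ of its bits are revealed. Each trial reveals at most two bits, so the expected number of deep points is at most $4\,\mathbb E\,\Phi/h\le n/5$. Each query is independent of the array and of the earlier queries. It therefore equals an already deep point with probability at most $1/5$.

Now take as trials the first evaluation, in each run, of each point that was not deep when the run began. A hit means that the point equals the query, so $p=2^{-h/2}$. The expected number of hits is at least $(\frac12-\frac15)M$. Lemma 4.1 gives
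$$0.3M\le s+2n+2MT2^{-h/2}\le(b+2)n+0.1M.$$
Thus $M\le5(b+2)n$, and $T=\Omega(h^2/(b+1))$. □

**4.3. Less Than One Bit per Point.** A *$j$-cell* is the set of strings with a given prefix of length $j$. Let $\rho_j$ be the expected fraction of the query's $j$-cell that a run touches. Then
$$\rho_h\ge\tfrac12,\qquad\rho_j\le T/2^{h-j}.\tag{2}$$
We will show that $\rho_j$ grows slowly with $j$ unless $T$ is nearly $1/b^2$.

In the next two lemmas, fix $j<h$ and $0<\varepsilon\le1/2$, and assume $T\le n/4$. "Cell" means $j$-cell, and $k=2^{h-j}$ is the cell size. Put
$$\eta=2Tb/\varepsilon+8T^2/n.$$
Given a set $F$ of cells, say that a run *exposes* a touched point if its cell is outside $F$ and contains either the query or another point touched in that run. The set $F$ will absorb the cells that the index makes easy to reach.

**Lemma 4.3.** *(Exposure bound) There is an integer $\tau\ge0$ with the following property. Run $\tau$ independent queries, and let $F$ be the set of cells containing a point they touch. Then $|F|\le\varepsilon n/k$, and a further independent query exposes at most $k\eta$ points in expectation.*

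*Proof.* Run $M=\lceil\varepsilon n/(kT)\rceil$ independent queries. Reveal a point completely when it is touched for the first time in the whole sequence, and call this a trial. It is a hit if the point's cell contains the current query or a point touched earlier in the current run.

At most $MT\le\varepsilon n/k+T\le n/2$ points are ever revealed, and at most $T$ cells give a hit. So we may take $p=2Tk/n$. By Lemma 4.1 the expected number of hits is at most $s+4MT^2k/n$. Hence, for some $\tau<M$, the expected number of hits in run $\tau+1$ is at most
$$s/M+4T^2k/n\le k\eta/2.$$

The first $\tau$ runs touch at most $\varepsilon n/k$ points, which bounds $|F|$. Suppose run $\tau+1$ touches $r\ge1$ points in a cell outside $F$. All of them are trials. They give $r$ hits if the cell contains the query, and $r-1$ hits otherwise. In the second case they are exposed only when $r\ge2$. So the number of exposed points is at most twice the number of hits. □

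**Lemma 4.4.** *(Growth bound) If $1\le g\le h-j$ and $G=2^g$, then*
$$\rho_{j+g}\le6\rho_j+\varepsilon+2G\sqrt{b\eta}.$$

*Proof.* Call bits $j+1,\dots,j+g$ of a string its *label*. A *group* is a set of $G$ array entries that agree in all the other bits. Conditional on all non-label bits of the array, the groups and their cells are known. The labels within the groups are then independent uniform permutations of $\{0,1\}^g$.

Consider the following process, with $\tau$ from Lemma 4.3 and $M$ to be chosen.

1. Reveal all non-label bits of the array, and $\tau+M$ independent queries.
2. Run the first $\tau$ queries, revealing the label of each touched point. This determines $F$. Then reveal all labels in the cells of $F$.
3. Run the other $M$ queries, revealing the label of a point as soon as it becomes exposed.

Every evaluation in Step 3 can be answered from the revealed information. Indeed, the distance between points in different cells depends only on their first $j$ bits. For a pair in the same cell, both labels are available.

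Consider one run in Step 3. Each group in the query's cell contains exactly one point with the query's label, which we call its *target*. The targets form the query's $(j+g)$-cell. In expectation, the run touches $k\rho_j$ points of the query's cell and $(k/G)\rho_{j+g}$ targets. Call a group *stale* if any of its labels was revealed before the run. We count the touched targets in three parts, averaging over the $M$ runs.

*Targets in stale groups.* The cells of $F$ contain at most $\varepsilon n/G$ groups. By Lemma 4.3, the earlier runs of Step 3 make at most $(M-1)k\eta$ more groups stale in expectation. The current query is independent of the array and of the earlier queries. So its cell contains a given stale group with probability $k/n$. This part contributes at most
$$\varepsilon k/G+(M-1)k^2\eta/n.$$

*Targets among the first $G/2$ points touched in a group that is not stale.* Take these touches, within the query's cell, as the trials. The labels of such a group are revealed exactly when its points are first touched in this run. At least $G/2$ labels remain equally likely at each trial, so $p=2/G$. By Lemma 4.1 this part contributes at most $s/M+4k\rho_j/G$.

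*All other touched targets.* Each lies in its own group of the query's cell, in which more than $G/2$ points were touched. This part contributes at most $2k\rho_j/G$.

Adding the three parts and multiplying by $G/k$, we get
$$\rho_{j+g}\le6\rho_j+\varepsilon+G\left(\frac{bn}{kM}+\frac{(M-1)k\eta}{n}\right).$$
Now take $M=\lceil(n/k)\sqrt{b/\eta}\,\rceil$. □

**Theorem 4.5.** *(Quadratic bound) If $n^{-1/3}\le b\le1$, then $T\ge b^{-2}\,2^{-O(\sqrt{\log(2/b)})}$.*

*Proof.* Set
$$\ell=\left\lceil\sqrt{2\log(1/b)+3}\,\right\rceil,\quad g=\ell+3,\quad G=2^g,\quad\varepsilon=8^{-\ell},\quad\gamma=\frac{\varepsilon^3}{40G^2}.$$
Then $\gamma=2^{-O(\ell)}$. Also $\ell g\le2h/3+O(\sqrt h)\le h$ for large $n$.

Suppose $T\le\gamma/b^2$. Then $T\le n/4$, and $T/n\le b$ because $b^3n\ge1$. Hence $\eta\le10Tb/\varepsilon$, and
$$2G\sqrt{b\eta}\le2G\sqrt{10\gamma/\varepsilon}=\varepsilon.$$
Lemma 4.4 now gives $\rho_{j+g}\le6\rho_j+2\varepsilon$ for every $j\le h-g$. By (2),
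$$\rho_{h-\ell g}\le b^{-2}\,2^{-\ell^2-3\ell}\le\varepsilon/8.$$
Applying the recurrence $\ell$ times,
$$\rho_h\le6^\ell\left(\frac\varepsilon8+\frac{2\varepsilon}5\right)=\left(\frac34\right)^\ell\frac{21}{40}<\frac12.$$
This contradicts (2). □

**4.4. The Remaining Gap.** For an index of $n^{1-\delta}$ bits with $\delta\le1/3$, the exponent of the query cost lies between $2\delta$ and $3\delta$. We do not determine it. However, raising the lower bound would settle an older problem.

**Proposition 4.6.** *Suppose that, for all $n$ and $K\le n$, every function $[n]\to[n]$ can be inverted at every point of its image with $\tilde O(n/K)$ bits of advice and $\tilde O(K^\alpha)$ evaluations. Then, for constant $c$, an index of $\tilde O(n/K)$ bits supports exact queries at cost $\tilde O(K^{\alpha+1})$.*

*Proof.* Use Algorithm 2 with a different listing procedure. The fibers of $f$ have size at most $W=O(K)$. Let $\chi:[n]\to[2W]$ be drawn from a universal hash family with $O(\log n)$-bit descriptions. With probability at least $1/2$, a given address is the only preimage of its value under $(f,\chi)$. So some $O(\log n)$ such functions isolate every address.

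Each map $(f,\chi)$ has a range of size $O(n)$, and after padding we can store inversion advice for it. To list $f^{-1}(p)$, invert each map at all $2W$ values $(p,\cdot)$ and verify the answers. □

Thus if Yao's bound $\alpha\ge1$ is tight, so is the exponent in Theorem 4.5. Any larger exponent for nearest neighbor search would prove that $\alpha>1$.

## REFERENCES

[ACDI24] B. Aronov, J. Cardinal, J. Dallant, and J. Iacono. A general technique for searching in implicit sets via function inversion, *SOSA*, 2024. arXiv:2311.12471.

[BKL06] A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor, *ICML*, 2006.

[CG06] R. Cole and L. Gottlieb. Searching dynamic point sets in spaces with bounded doubling dimension, *STOC*, 2006.

[CGLQ20] K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion, *FOCS*, 2020.

[Chr90] M. Christ. A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral, *Colloquium Mathematicum*, 1990.

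[CK19] H. Corrigan-Gibbs and D. Kogan. The function-inversion problem: barriers and opportunities, *TCC*, 2019.

[DGYZ26] I. Dinur, A. Golovnev, C. Yan, and Y. Zhu. Function inversion reporting, arXiv:2611.13294, 2026.

[DL03] E. Demaine and A. López-Ortiz. A linear lower bound on index size for text retrieval, *Journal of Algorithms*, 2003.

[EK23] Y. Elkin and V. Kurlin. A new near-linear time algorithm for $k$-nearest neighbor search using a compressed cover tree, *ICML*, 2023. arXiv:2111.15478.

[FN99] A. Fiat and M. Naor. Rigorous time/space trade-offs for inverting functions, *SIAM Journal on Computing*, 29(3):790–803, 1999.

[Hel80] M. Hellman. A cryptanalytic time-memory trade-off, *IEEE Transactions on Information Theory*, 1980.

[HKR03] K. Hildrum, J. Kubiatowicz, and S. Rao. Another way to find the nearest neighbor in growth-restricted metrics, Report UCB/CSD-03-1267, 2003.

[HM06] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications, *SIAM Journal on Computing*, 2006.

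[KK26] J. Kuszmaul and W. Kuszmaul. Dynamic and optimal function inversion in the small-time regime, arXiv:2609.20240, 2026.

[KL05] R. Krauthgamer and J. Lee. The black-box complexity of nearest-neighbor search, *Theoretical Computer Science*, 2005.

[KR02] D. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics, *STOC*, 2002.

[McC24] S. McCauley. Improved space-efficient approximate nearest neighbor search using function inversion, arXiv:2407.02468, 2024.

[MRRR12] J. I. Munro, R. Raman, V. Raman, and S. S. Rao. Succinct representations of permutations and functions, *Theoretical Computer Science*, 2012.

[New91] I. Newman. Private vs. common random bits in communication complexity, *Information Processing Letters*, 1991.

[NS26] M. Naor and M. Sieradzki. Prism tables: improving time-memory tradeoffs for function inversion, arXiv:2611.41810, 2026.

[Yao90] A. Yao. Coherent functions and program checkers, *STOC*, 1990.
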